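# A SHORT PROOF OF THE CHARACTERIZATION OF NONNEGATIVE BOX-GREEDY MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonnegative matrix $A$ is *box-greedy* if raising the variables one after another as far as possible maximizes $c^Tx$ over $Ax\le b$, $0\le x\le h$, for all $b,h\ge 0$ and all nonincreasing $c\ge0$. Faigle, Hoffman, and Kern proved that these are the matrices with no quasi-diagonal normalized submatrix of weight greater than 1. We derive their theorem from a single count of equations and unknowns. The same count shows that, for a nonnegative matrix that is not box-greedy, the largest such weight is the worst-case ratio of the optimal value to the greedy value.

**Key words.** greedy algorithm, linear program, forbidden submatrix

**AMS subject classification.** 90C27

## 1. Introduction.

Consider the packing problem

$$\max\ c^Tx\quad\text{s.t.}\quad Ax\le b,\quad 0\le x\le h, \tag{1.1}$$

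with nonnegative data and $c_1\ge\dots\ge c_n$. For which matrices $A$ is the greedy solution always optimal? Hoffman, Kolen, and Sakarovitch (1985) answered this for $(0,1)$-matrices, where two $2\times3$ submatrices are the only obstructions. The answer for all nonnegative matrices, Theorem 1 below, was stated by Hoffman (1985) and proved by Faigle, Hoffman, and Kern (1996). Theirs is the only earlier proof known to us.

The difficult direction of their proof has two stages. First, an induction on the variables and an $\varepsilon$-exchange at a specially chosen optimal solution reduce greediness to a condition on a family of auxiliary covering programs. Second, the obstruction is extracted from a covering program that violates the condition and is minimal in rows and columns, by examining an optimal solution of that program.

In §2 we go directly from a solution that beats the greedy one to the obstruction. We take the difference of the two solutions and shrink its support while keeping one simple property. A count of equations and unknowns then shows both that only one negative entry is left and that the positive entries index a diagonal submatrix. The induction on the variables, the $\varepsilon$-exchange, and the auxiliary programs all disappear, and no optimal solution of any program is needed. The only outside fact used is that a homogeneous linear system with more unknowns than equations has a nonzero solution.

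The argument also determines how far the greedy solution can be from optimal (§3). The origins of its ingredients are recorded in §4.

## 2. Greedy matrices.

Let $A=(a_{ij})\in\mathbb R_+^{m\times n}$ have rows $A_i$, and let $b\in\mathbb R^m_+$, $h\in\mathbb R^n_+$. The *greedy solution* $x^*$ of (1.1) is obtained from the zero vector by raising coordinates $1,\dots,n$ in turn, each as far as feasibility permits. The matrix $A$ is *(box-)greedy* if $x^*$ is optimal for all such $b,h$ and all $c_1\ge\dots\ge c_n\ge0$.

We use the terminology of Faigle, Hoffman, and Kern (1996). Take a submatrix of $A$ whose first column is positive, and scale its rows to make that column $\mathbf 1$. The result $B=[\mathbf 1|B_0]$ is a *normalized submatrix*. It is *quasi-diagonal* if $B_0$ is diagonal up to the order of its rows. Its *weight* $w(B)$ is then the sum of the reciprocals of the nonzero entries of $B_0$, and it is *feasible* if $w(B)\le1$.

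Zero rows and columns of $B_0$ contribute nothing to the weight and can be discarded. A quasi-diagonal $B$ of positive weight thus amounts to a column $k$, a nonempty set $J$ of columns, and a row $i(j)$ for each $j\in J$, such that

$$k<j,\qquad a_{i(j),k}>0,\qquad a_{i(j),j}>0,\qquad a_{i(j),l}=0\ \text{ for } l\in J\setminus\{j\}. \tag{2.1}$$

In this notation,

$$w(B)=\sum_{j\in J}r_j,\qquad\text{where } r_j=a_{i(j),k}/a_{i(j),j}.$$

We begin with the easy direction. The example is that of Faigle, Hoffman, and Kern, with $b$ and $h$ written out.

**LEMMA.** *If $A$ has an infeasible quasi-diagonal normalized submatrix $B$, then $A$ is not greedy.*

*Proof.* Describe $B$ by (2.1). Let $e$ be the $k$th unit vector, and let $x_j=r_j$ for $j\in J$ and $x_j=0$ otherwise. Put $c=\mathbf 1$, $h=e+x$, and $b_i=\max\{A_ie,A_ix\}$, so that $e$ and $x$ are feasible. The first nonzero greedy step is $x_k^*=1$. It exhausts every row $i(j)$, because $b_{i(j)}=a_{i(j),k}$. Hence $x^*=e$ has value $1$, while $x$ has value $w(B)>1$. $\square$

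For the converse, fix $c\ge0$. Given $d\in\mathbb R^n$, put $P(d)=\{j: d_j>0\}$ and $N(d)=\{j:d_j<0\}$. Say that row $i$ *blocks* column $j$ (for $d$) if

$$a_{ij}>0,\qquad A_id\le0,\qquad a_{ik}=0\ \text{ for all } k\in N(d) \text{ with } k>j. \tag{2.2}$$

Call $d$ a *witness* if $c^Td>0$ and every $j\in P(d)$ is blocked by some row.

**PROPOSITION.** *If $x$ is feasible and $c^Tx>c^Tx^*$, then $d=x-x^*$ is a witness.*

*Proof.* Let $j\in P(d)$. Since $x_j^*<x_j\le h_j$, the $j$th greedy step was stopped by a row $i$ with $a_{ij}>0$ and $\sum_{l\le j}a_{il}x_l^*=b_i$. Hence $A_ix^*=b_i\ge A_ix$, and $a_{ik}x^*_k=0$ for all $k>j$. As $x_k^*>0$ for $k\in N(d)$, row $i$ blocks $j$. $\square$

It remains to look at a smallest witness.

**THEOREM 1** (Faigle, Hoffman, and Kern). *A nonnegative matrix $A$ is greedy if and only if all its quasi-diagonal normalized submatrices are feasible.*

*Proof.* The lemma gives necessity. Suppose that $A$ is not greedy. By the proposition, there is a witness for some $c_1\ge\dots\ge c_n\ge0$. For this $c$, choose a witness $d$ with the fewest nonzero entries, and write $P=P(d)$, $N=N(d)$. Since $c^Td>0$, the set $P$ is nonempty.

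We claim that if every column of $P$ is blocked by some row of a set $I$, then

$$|P|+|N|\le|I|+1. \tag{2.3}$$

Otherwise the $|I|+1$ equations $c^Tu=0$ and $A_iu=0$ $(i\in I)$ have a solution $u\ne0$ supported in $P\cup N$. Among the ratios $d_l/u_l$ with $u_l\neq0$, let $t$ have the least absolute value. Then $d'=d-tu$ has fewer nonzero entries than $d$, and $P(d')\subseteq P$, $N(d')\subseteq N$. The values $c^Td$ and $A_id$ $(i\in I)$ are unchanged, so the rows of $I$ still block all of $P(d')$, and $d'$ is a smaller witness. This contradiction proves (2.3).

For each $j\in P$, pick a row $i(j)$ that blocks it. Since $a_{i(j),j}d_j>0\ge A_{i(j)}d$, there is a $k\in N$ with $a_{i(j),k}>0$, and $k<j$ by (2.2). At most $|P|$ rows were picked, so (2.3) gives $|N|\le 1$. Thus $N=\{k\}$, with the same $k$ for all $j\in P$.

Suppose $a_{i(j),l}>0$ for distinct $j,l\in P$. As $k<l$, row $i(j)$ blocks $l$ as well. Then at most $|P|-1$ rows suffice to block $P$, contrary to (2.3). So (2.1) holds with $J=P$ and defines a quasi-diagonal normalized submatrix $B$.

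The inequality $A_{i(j)}d\le0$ now reads $d_j\le r_j|d_k|$. Substituting this in $c^Td>0$ and dividing by $|d_k|$, we get

$$c_k<\sum_{j\in P}c_jr_j. \tag{2.4}$$

Since $c$ is nonincreasing, the right-hand side is at most $c_kw(B)$. Hence $w(B)>1$. $\square$

## 3. Worst-case ratio of the greedy algorithm.

The proof of Theorem 1 is complete, but it gives more, because the monotonicity of $c$ was not used in deriving (2.4).

**COROLLARY.** *Let $A$ be a nonnegative matrix that is not greedy, and let $\rho>1$ be the largest weight of a quasi-diagonal normalized submatrix of $A$. For all $b,h\ge0$, all $c_1\ge\dots\ge c_n\ge0$, and every feasible $x$,*

$$c^Tx\le\rho\,c^Tx^*.$$

*No smaller factor has this property.*

*Proof.* The example in the lemma attains the factor $\rho$. For the upper bound, put $\hat c_j=\rho c_j$ if $x_j<x^*_j$, and $\hat c_j=c_j$ otherwise.

Suppose $\hat c^Tx>\hat c^Tx^*$. By the proposition, $x-x^*$ is a witness for $\hat c$. Among the witnesses $d$ for $\hat c$ with $P(d)\subseteq P(x-x^*)$ and $N(d)\subseteq N(x-x^*)$, choose one with the fewest nonzero entries. The passage from $d$ to $d'$ in the proof of (2.3) preserves these inclusions. So the proof of Theorem 1 applies up to (2.4), with $\hat c$ in place of $c$, and yields

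$$\rho c_k<\sum_{j\in P(d)}c_jr_j\le c_kw(B)\le\rho c_k,$$

which is impossible. Therefore $c^Tx\le\hat c^Tx\le\hat c^Tx^*\le\rho\,c^Tx^*$. $\square$

## 4. Remarks.

The step from $d$ to $d-tu$ is the classical elimination behind Carathéodory's theorem. Its sign-preserving form belongs to the theory of elementary vectors of Rockafellar (1969); see also Lemma 2 of Müller and Regensburger (2015). That an irredundant cover produces a diagonal pattern was already used by Faigle, Hoffman, and Kern (1996), for columns covering rows. What is added here is the notion of a witness, which survives elimination, and the use of the one inequality (2.3) to obtain both the single first column and the diagonal.

The corollary is analogous to the rank-quotient bound of Korte and Hausmann (1978) for the greedy algorithm on independence systems.

Finally, §2 also covers a single objective $c\ge0$ that need not be monotone, with the variables still treated in the order $1,\dots,n$. The greedy solution is optimal for all $b,h\ge0$ if and only if $\sum_{j\in J}c_jr_j\le c_k$ for every configuration (2.1). Necessity follows from the vectors $b$, $h$, and $x$ constructed in the lemma, and sufficiency from (2.4).

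## REFERENCES

- U. FAIGLE, A. J. HOFFMAN, AND W. KERN (1996), *A characterization of nonnegative box-greedy matrices*, SIAM J. Discrete Math., 9, pp. 1–6.
- A. J. HOFFMAN (1985), *On greedy algorithms that succeed*, in Surveys in Combinatorics, I. Anderson, ed., Cambridge University Press, Cambridge, pp. 97–112.
- A. J. HOFFMAN, A. W. J. KOLEN, AND M. SAKAROVITCH (1985), *Totally-balanced and greedy matrices*, SIAM J. Alg. Discrete Methods, 6, pp. 721–730.
- B. KORTE AND D. HAUSMANN (1978), *An analysis of the greedy heuristic for independence systems*, Ann. Discrete Math., 2, pp. 65–74.
- S. MÜLLER AND G. REGENSBURGER (2015), *Elementary vectors and conformal sums in polyhedral geometry and their relevance for metabolic pathway analysis*, arXiv:1512.00267.
- R. T. ROCKAFELLAR (1969), *The elementary vectors of a subspace of $R^N$*, in Combinatorial Mathematics and Its Applications, R. C. Bose and T. A. Dowling, eds., University of North Carolina Press, Chapel Hill, pp. 104–127.
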